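# A SHORT PROOF OF LOCAL LINEAR CONVERGENCE FOR MANIFOLD-ACCELERATED NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the main theorem of Bai, Chen and Ma on the PALM-NA algorithm for sparse nonnegative matrix factorization. The theorem asserts the Morse–Bott property at an exact factorization and local linear convergence of the iterates. Its hypotheses force both limiting factors to be positive, so no identification theory is needed. The Morse–Bott property then follows from three explicit curves in the solution set, and the rate follows from a bound on the step length. We do not use the full rank assumption on which the original argument relies. A $3\times3$ example shows that strict complementarity cannot be removed from the theorem.

***Index Terms*—** Sparse NMF, Morse–Bott condition, linear convergence, truncated conjugate gradients

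## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates a matrix $A\in\mathbb R_+^{n\times m}$ by a product of nonnegative factors $X\in\mathbb R^{n\times r}$ and $Y\in\mathbb R^{r\times m}$. Limiting the number of nonzero entries in the columns $x_i$ of $X$ and the rows $y_i$ of $Y$ leads to the problem

$$\min_{X,Y}\ F(X,Y)=f(X,Y)+\delta_{\mathcal C_1}(X)+\delta_{\mathcal C_2}(Y),\qquad f(X,Y)=\tfrac12\|XY-A\|^2, \tag{1}$$

where $\mathcal C_1=\{X\ge0:\|x_i\|_0\le\alpha_i\ \forall i\}$ and $\mathcal C_2=\{Y\ge0:\|y_i\|_0\le\beta_i\ \forall i\}$.

Bai, Chen and Ma [1] solve (1) with PALM-NA, which combines the PALM method of Bolte, Sabach and Teboulle [2] with Newton acceleration on identified manifolds [3]. Their main result [1, Theorem 3] gives the Morse–Bott property and a linear rate at an exact factorization. Its proof starts from their global convergence estimates, which assume factors of uniformly full rank. It then uses the identification theorem of Hare and Lewis [4], a nonsmooth Morse–Sard theorem [5], a Hessian computation on the normal space, the equivalence of the Morse–Bott and Polyak–Łojasiewicz (PL) conditions [6], and Kurdyka–Łojasiewicz (KL) rate theory [7].

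The geometry of the equation $XY=A$ has also been studied in its own right. Shewchuk and Bhattacharya [8] stratify its solution set and describe the tangent spaces of the strata. The curves in our Lemma 1 are instances of their one-matrix and two-matrix moves, and the full rank case of the calculation appears in [9, Section 3]. Josz and Ouyang [10] compute KL exponents of $f$ through calculus rules for composition and symmetry. Hayashi, Maeda and Esaki [11] construct an analytic normal form near a positive factorization, from which the Morse–Bott assertion could also be deduced. These works do not treat the iterates of PALM-NA.

On the algorithmic side, Rebjock and Boumal [12] bound truncated conjugate gradient steps under the PL condition by analyzing Lanczos polynomials. We borrow their separation of small and large eigenvalues. Their bound does not apply directly here, because the subproblems $f(\cdot,Y^k)$ need not share a PL constant.

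This paper proves [1, Theorem 3] from linear algebra, calculus and the orthogonality of conjugate gradient residuals [13]. No other cited result is invoked. The Morse–Bott property takes a few lines, because the smoothness hypothesis allows us to add tangent vectors. The step bound takes one line for factors of full rank, and two short lemmas extend it to every rank.

**Notation.** We write $Z=(X,Y)$. The inner product is the trace inner product, $\|\cdot\|$ is the associated Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Matrix inequalities are entrywise, $M^\dagger$ is the pseudoinverse of $M$, and $\delta_{\mathcal C}$ is the indicator function of $\mathcal C$. The letter $C$ denotes a positive constant that may change between occurrences and is independent of the iteration. Recall that $\nabla_Xf=(XY-A)Y^\top$ and $\nabla_Yf=X^\top(XY-A)$.

## 2. THE ALGORITHM

Fix $\gamma_1,\gamma_2>1$. For problem (1), the proximal maps in PALM-NA are projections.

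**Algorithm 1** Iteration $k$ of PALM-NA [1]

1. Set $c_k=\gamma_1\|Y^k(Y^k)^\top\|$ and take $W^{k+1}\in\operatorname{proj}_{\mathcal C_1}\big(X^k-c_k^{-1}\nabla_Xf(X^k,Y^k)\big)$.
2. Obtain $X^{k+1}$ by applying ManAcc to $f(\cdot,Y^k)$ at $W^{k+1}$.
3. Set $d_k=\gamma_2\|X^{k+1}(X^{k+1})^\top\|$ and take $H^{k+1}\in\operatorname{proj}_{\mathcal C_2}\big(Y^k-d_k^{-1}\nabla_Yf(X^{k+1},Y^k)\big)$.
4. Obtain $Y^{k+1}$ by applying ManAcc to $f(X^{k+1},\cdot)$ at $H^{k+1}$.

We take ManAcc as it is analyzed in [1, Propositions 2 and 3]. It is one trust-region step of radius $\Delta_0>0$ on the manifold of nonnegative matrices with the current support. At a point $W$, it either returns $W$ or accepts a direction $\eta$ and returns $W+\eta$, projected onto the nonnegative orthant if necessary. It never increases $f$.

The direction is computed by truncated conjugate gradients (tCG) [14], started at zero. Either $\|\eta\|=\Delta_0$, or $\eta$ is the first conjugate gradient iterate whose residual $g_j$ satisfies

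$$\|g_j\|\le\|g_0\|\min(\|g_0\|^\theta,\kappa), \tag{2}$$

where $\theta>0$ and $0<\kappa<1$. Under the full rank assumption of [1], these details are immaterial: our proof then covers any implementation that does not increase $f$, including preconditioned or repeated steps (see the Remark in Section 7.2).

## 3. THEORETICAL RESULTS

This section states the hypotheses and the theorem. The proof is in the Appendix.

Let the iterates $Z^k$ converge to $Z^*=(X^*,Y^*)$. Let $\mathcal M_*$ be the manifold of nonnegative pairs with the same supports as $Z^*$. Let $\mathcal S$ be the set of local minimizers of $F|_{\mathcal M_*}$ with value $F(Z^*)$.

**Definition 1** (Morse–Bott condition)**.** *The function $F|_{\mathcal M_*}$ is Morse–Bott at $Z^*$ if $\mathcal S$ is a $C^1$ submanifold near $Z^*$ and the Hessian of $F|_{\mathcal M_*}$ at $Z^*$ has kernel $T_{Z^*}\mathcal S$.*

**Definition 2** (Nonnegative rank [15])**.** *The nonnegative rank of $A$ is the least inner dimension of an exact factorization of $A$ into two nonnegative matrices.*

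The factorizations $A=AI=IA$ show that the nonnegative rank is at most $\min(m,n)$. It can exceed the ordinary rank, so the factors need not have rank $r$.

The assumptions keep their numbers from [1]. Assumption 1 there, which we do not impose, bounds the eigenvalues of $(X^k)^\top X^k$ and $Y^k(Y^k)^\top$ away from zero and infinity.

**Assumption 2** (Strict complementarity)**.** *Each zero entry of $X^*$ corresponds to a positive entry of $\nabla_Xf(Z^*)$, and likewise for $Y^*$ and $\nabla_Yf(Z^*)$.*

**Assumption 3** (Smooth solution set)**.** *Near $Z^*$, the set $\mathcal S$ is an embedded submanifold of $\mathcal M_*$, of class at least $C^1$.*

**Assumption 4** (Exact factorization)**.** *The nonnegative rank of $A$ is $r$, and $X^*Y^*=A$.*

**Theorem 1** ([1, Theorem 3])**.** *Suppose that the PALM-NA iterates for (1) converge to a global minimizer $Z^*$, and that Assumptions 2, 3 and 4 hold. Then:*

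*(i) $F|_{\mathcal M_*}$ is Morse–Bott at $Z^*$.*

*(ii) There is $q\in(0,1)$ such that, for all large $k$,*
$$F(Z^{k+1})\le q^2F(Z^k)\qquad\text{and}\qquad\|Z^k-Z^*\|\le Cq^k.$$

The statement in [1] also assumes $0\in\operatorname{rint}\partial F(Z^*)$. We have no need for this hypothesis.

The proof begins with an observation about the assumptions. The gradient vanishes at an exact factorization, so strict complementarity leaves no room for a zero entry. The problem is therefore unconstrained near $Z^*$. Every null vector of the Hessian is then a sum of velocities of three curves in $\mathcal S$, which proves (i) and yields the PL inequality. For (ii), it remains to bound each block step by its partial gradient.

## 4. AN EXAMPLE

The remark after the proof of Theorem 3 in [1] describes Assumption 2 as redundant. The following example shows that conclusion (i) fails without it, so every proof must use it. Krone and Kubjas [9] study the related gap between local and infinitesimal rigidity of nonnegative factorizations. The example plays no part in the proof of Theorem 1.

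Let $n=m=r=3$ and $\alpha_i=\beta_i=2$. With $P$ the matrix of a $3$-cycle, put

$$X^*=Y^*=P+P^2,\qquad A=X^*Y^*=2I+P+P^2.$$

The constant sequence $Z^k=Z^*$ is a run of PALM-NA. Assumption 4 holds because $A$ is invertible. The manifold $\mathcal M_*$ consists of the pairs with zero diagonals and positive off-diagonal entries, and it coincides with the feasible set near $Z^*$. Hence $\partial F(Z^*)$ is a linear space and $0\in\operatorname{rint}\partial F(Z^*)$.

To check Assumption 3, let $(X,Y)\in\mathcal M_*$ satisfy $XY=A$. For $\{i,j,l\}=\{1,2,3\}$, the off-diagonal equations read $X_{il}Y_{lj}=1$. Thus, for each $l$, the positive numbers $X_{il}Y_{li}$ and $X_{jl}Y_{lj}$ have product $1$ and sum at least $2$. All six of these numbers add up to $\operatorname{tr}A=6$, so each equals $1$. Consequently

$$\mathcal S=\{(X^*D,D^{-1}Y^*):D\text{ diagonal with positive diagonal entries}\},$$

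which is an embedded submanifold.

Now let $U=P-P^2$. Since $U$ commutes with $X^*=Y^*$,

$$f(X^*+tU,\,Y^*-tU)=\tfrac12t^4\|U^2\|^2.$$

So $(U,-U)$, which is tangent to $\mathcal M_*$, lies in the kernel of the positive semidefinite Hessian. Each column of $U$ has entries of both signs, so $U\ne X^*D$ for every diagonal $D$. Hence $(U,-U)$ is not tangent to $\mathcal S$, and the Morse–Bott property fails.

## 5. CONCLUSION

The local convergence theorem for PALM-NA follows from positivity of the limit, a decomposition of the kernel of the Hessian, and a bound on the block steps. No rank condition on the factors is required. The hypotheses of the theorem exclude limits with zero entries, and Section 4 shows that smoothness of the solution set does not suffice for the Morse–Bott property at such limits.

## 7. APPENDIX

The hypotheses of Theorem 1 are in force throughout.

### 7.1. The Morse–Bott property

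Since $X^*Y^*=A$, we have $\nabla f(Z^*)=0$. Assumption 2 then gives

$$X^*>0,\qquad Y^*>0. \tag{3}$$

As $Z^*$ is feasible, the sets $\mathcal C_1$ and $\mathcal C_2$ are the full nonnegative orthants. Thus $\mathcal M_*$ is the open positive orthant, $F=f$ on it, and $\mathcal S=\{Z>0:XY=A\}$.

**Lemma 1.** $\ker\nabla^2f(Z^*)=T_{Z^*}\mathcal S$.

*Proof.* We have $f(X^*+tU,Y^*+tV)=\frac12t^2\|UY^*+X^*V\|^2+O(t^3)$. So the kernel consists of the pairs $(U,V)$ with

$$UY^*+X^*V=0. \tag{4}$$

Every tangent vector satisfies (4), as we see by differentiating $XY=A$.

Conversely, suppose (4) holds, and put $K=-V(Y^*)^\dagger$. Then $X^*KY^*=UY^*(Y^*)^\dagger Y^*=UY^*$. Hence $U'=U-X^*K$ and $V'=V+KY^*$ satisfy $U'Y^*=0$ and $X^*V'=0$. By (3), the three curves

$$(X^*e^{tK},\,e^{-tK}Y^*),\qquad(X^*+tU',\,Y^*),\qquad(X^*,\,Y^*+tV')$$

lie in $\mathcal S$ for small $|t|$. Their velocities at $t=0$ add up to $(U,V)$, and $T_{Z^*}\mathcal S$ is a linear space by Assumption 3. ☐

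The passage to the PL inequality is standard (see [6]). We include the argument.

**Lemma 2.** *For $Z$ near $Z^*$, we have $f(Z)\le C\|\nabla f(Z)\|^2$.*

*Proof.* The map $XY-A$ is locally Lipschitz and vanishes on $\mathcal S$. It therefore suffices to prove $\operatorname{dist}(Z,\mathcal S)\le C\|\nabla f(Z)\|$.

If this fails, there are $Z_i\to Z^*$, with nearest points $\bar Z_i\in\mathcal S$, such that $D_i=Z_i-\bar Z_i\neq0$ and $\nabla f(Z_i)=o(\|D_i\|)$. Pass to a subsequence on which $D_i/\|D_i\|\to D$. Each $D_i$ is normal to $\mathcal S$ at $\bar Z_i$, and $\bar Z_i\to Z^*$, so $D$ is a unit normal at $Z^*$. On the other hand,

$$\nabla f(Z_i)=\nabla f(Z_i)-\nabla f(\bar Z_i)=\nabla^2f(Z^*)D_i+o(\|D_i\|).$$

Thus $\nabla^2f(Z^*)D=0$, contradicting Lemma 1. ☐

### 7.2. The length of a step

By (3), $c_k$ and $d_k$ have positive limits. The points being projected in Steps 1 and 3 therefore tend to $X^*$ and $Y^*$. For large $k$, both steps are thus plain gradient steps, and ManAcc works on the open positive orthant. We claim that, for large $k$,

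$$\|X^{k+1}-X^k\|\le C\|\nabla_Xf(X^k,Y^k)\|,\qquad\|Y^{k+1}-Y^k\|\le C\|\nabla_Yf(X^{k+1},Y^k)\|. \tag{5}$$

We treat the $X$ block. The same argument applied to $A^\top=(Y^*)^\top(X^*)^\top$ treats the $Y$ block.

**Remark.** Under the full rank assumption of [1], the claim is immediate for any descent step. If $\lambda_{\min}(Y^k(Y^k)^\top)\ge\mu>0$ and $D=X^{k+1}-X^k$, then

$$0\ge f(X^{k+1},Y^k)-f(X^k,Y^k)\ge\langle\nabla_Xf(X^k,Y^k),D\rangle+\tfrac\mu2\|D\|^2,$$

which gives (5) with $C=2/\mu$. The next two lemmas serve only to remove that assumption.

**Lemma 3.** *There is $\mu>0$ such that, for $Z$ near $Z^*$, every eigenvalue $\lambda<\mu$ of $YY^\top$ satisfies $\mu\lambda\le\|\nabla_Xf(Z)\|$.*

*Proof.* Otherwise there are $Z_i\to Z^*$ and unit eigenvectors $u_i\to u$ of $Y_iY_i^\top$, with eigenvalues $0<\lambda_i\to0$, such that $\nabla_Xf(Z_i)=o(\lambda_i)$. Then $u^\top Y^*=0$ and

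$$X_iu_i-\lambda_i^{-1}AY_i^\top u_i=\lambda_i^{-1}\nabla_Xf(Z_i)u_i\to0.$$

The range of $A$ is closed, so $X^*u=Az$ for some $z$. The vector $v=u-Y^*z$ satisfies $X^*v=0$ and $u^\top v=1$.

Both $X^*$ and $Y^*$ thus have rank less than $r\le\min(m,n)$. Choose unit vectors $a,b$ with $a^\top X^*=0$ and $Y^*b=0$. At the point $(X^*+tau^\top,\ Y^*+tvb^\top)$ we have

$$XY-A=t^2ab^\top,\qquad f=\tfrac12t^4,\qquad\nabla f=t^3(av^\top,\,ub^\top).$$

As $t\to0$, this contradicts Lemma 2. ☐

**Lemma 4.** *The bounds (5) hold for all large $k$.*

*Proof.* Put $G=Y^k(Y^k)^\top$ and $\eta=X^{k+1}-W^{k+1}$. The gradient step $W^{k+1}-X^k$ obeys the required bound, so it suffices to bound $\eta$, and we may assume $\eta\ne0$. Since $X^{k+1}>0$ for large $k$, the matrix $\eta$ is the tCG direction itself. Since $\eta\to0$, it is eventually shorter than $\Delta_0$, and so it is returned by the test (2).

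Let $0=\eta_0,\dots,\eta_J=\eta$ be the conjugate gradient iterates. Their residuals

$$g_j=\nabla_Xf(W^{k+1}+\eta_j,Y^k)=g_0+\eta_jG$$

are mutually orthogonal [13]. The stopping rule gives $\|g_J\|<\|g_j\|$ for $j<J$. In particular $g_0,\dots,g_{J-1}$ are nonzero, so $J\le nr$.

The coefficients in the conjugate gradient recursion are positive, so $\eta_{j+1}-\eta_j$ is a nonnegative combination of $-g_0,\dots,-g_j$. Hence $\langle\eta-\eta_j,\eta_j\rangle\ge0$, and

$$\eta\in\operatorname{span}\{g_0,\dots,g_{J-1}\},\qquad\langle\eta,g_J\rangle=0,\qquad\|\eta-\eta_j\|\le\|\eta\|. \tag{6}$$

Take $\mu$ from Lemma 3. Let $Q$ be the orthogonal projector onto the sum of the eigenspaces of $G$ with eigenvalues below $\mu$, and put $\xi=\eta(I-Q)$. Lemma 3 at $(X^{k+1},Y^k)$ gives $\|GQ\|_2\le\|g_J\|/\mu$. For $j<J$, it follows from (6) that

$$
\begin{aligned}
|\langle\eta,g_j\rangle|=|\langle\eta,g_j-g_J\rangle|
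&=\big|\langle\xi,g_j-g_J\rangle+\langle\eta,(\eta_j-\eta)GQ\rangle\big|\\
&\le\big(2\|\xi\|+\|\eta\|^2/\mu\big)\|g_j\|.
\end{aligned}
$$

Expanding $\eta$ in the orthogonal family $g_0,\dots,g_{J-1}$ yields

$$\|\eta\|\le\sqrt{nr}\,\big(2\|\xi\|+\|\eta\|^2/\mu\big).$$

Because $\eta\to0$, the quadratic term can be absorbed, and $\|\eta\|\le4\sqrt{nr}\,\|\xi\|$ for large $k$. Finally,

$$\mu\|\xi\|\le\|\eta G\|=\|g_J-g_0\|\le2\|g_0\|\le2\|\nabla_Xf(X^k,Y^k)\|,$$

where the last inequality uses $g_0=\nabla_Xf(X^k,Y^k)(I-G/c_k)$ and $c_k\ge\|G\|_2$. ☐

### 7.3. Proof of Theorem 1

Part (i) is Lemma 1 together with Assumption 3.

For (ii) we follow Polyak's argument [16]. Let $k$ be large and set

$$e_k^2=\|\nabla_Xf(X^k,Y^k)\|^2+\|\nabla_Yf(X^{k+1},Y^k)\|^2,\qquad e_k\ge0.$$

Since $c_k\ge\|Y^k(Y^k)^\top\|_2$, Step 1 lowers $f$ by at least $\|\nabla_Xf(X^k,Y^k)\|^2/(2c_k)$. The analogous bound holds for Step 3. The sequences $c_k,d_k$ are bounded and ManAcc does not increase $f$, so

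$$e_k^2\le C\big(f(Z^k)-f(Z^{k+1})\big). \tag{7}$$

By (5) and the local Lipschitz continuity of $\nabla f$,

$$\|Z^{k+1}-Z^k\|\le Ce_k,\qquad\|\nabla f(Z^k)\|\le e_k+C\|X^{k+1}-X^k\|\le Ce_k. \tag{8}$$

Lemma 2, (8) and (7) give $f(Z^k)\le C_0\big(f(Z^k)-f(Z^{k+1})\big)$ for some constant $C_0>1$. That is,

$$f(Z^{k+1})\le q^2f(Z^k),\qquad q=\sqrt{1-1/C_0}\in(0,1).$$

Since $F=f$ on the iterates, this is the first claim of (ii). By (7) and (8) again, $\|Z^{k+1}-Z^k\|\le C\sqrt{f(Z^k)}\le Cq^k$. Summing the geometric series gives $\|Z^k-Z^*\|\le Cq^k$. ☐
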